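# How Fast Can Random Projection with Tracked Eigenvectors Solve Semidefinite Programs?

Claude

*Autonomous unpublished manuscript*

Abstract— **The random projection method of Yuan and Lamperski solves semidefinite programs by projecting onto cuts given by approximate eigenvectors. Let its gradient steps decay like $t^{-A}$, its eigenvector steps like $t^{-B}$, and its randomization probability like $t^{-Q}$. The method's step-size conditions then read $1/2<B<A\le1$. We prove that, when the vectors are kept orthonormal, the worst-case convergence exponent of the last iterate over strictly feasible problems on compact convex sets is exactly $\min\{1-A,\,(A-B)/2,\,(Q-B)^+\}$. No such tuning reaches the rate $t^{-1/6}$, although exact eigenvectors approach $t^{-1/2}$. The main obstruction is a $2\times2$ problem on which the tracking error is nearly conserved. That example also applies to the original, lazily orthogonalized update.**

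## I. Introduction

A linear matrix inequality (LMI) is an infinite family of linear inequalities, or cuts, indexed by unit vectors. Yuan and Lamperski [1] solve semidefinite programs (SDPs) by alternating a gradient step with a projection onto one cut, following Polyak [2] and Nedić [3]. The cuts come from approximate eigenvectors, one of which receives a step of Oja's algorithm [4] in each iteration. These vectors move on a faster time scale than the decision variable, as in [5], so they are expected to behave like exact eigenvectors. The rate of convergence is left open in [1].

Known rates for related methods do not settle the question. Randomized feasibility methods attain $t^{-1/2}$ for averaged iterates [6], but under a regularity condition that LMIs can violate. Garber [7] couples Oja's algorithm with subgradient steps and obtains $t^{-1/2}$ when the matrices commute. Without commutativity, Oja's algorithm can have linear regret against an adversary [8]. Here, however, the matrices are produced by the solver itself. Methods such as [9] avoid tracking by running a Lanczos process in every iteration.

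This paper gives lower bounds on the error of the method and shows that their exponents are attained. For power-law schedules satisfying the conditions of [1], and with the vectors kept orthonormal, the worst-case exponent of the last iterate is

$$\kappa_0=\min\Big\{1-A,\ \frac{A-B}{2},\ (Q-B)^+\Big\}. \tag{1}$$

The first term is the familiar cost of a flat objective. The third is the cost of randomizing the vectors faster than they can recover. The second shows that time-scale separation does not make tracked eigenvectors as good as exact ones. Near a double eigenvalue, Oja's steps turn the vectors toward the eigenvectors while the projections turn the eigenvectors away. The effect is related in spirit to the cycling of learning dynamics in zero-sum games [10].

The update in [1] orthogonalizes only the selected vector. For that lazy update we prove the same limits when randomization is rare, absent, or applied at every step. We do not prove the other cases, or the matching convergence rate, for the lazy update.

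Sections II and III describe the problem and the algorithm. Section IV proves the convergence rate. Section V constructs the limiting examples, and Section VI concludes.

### A. Notation

The Euclidean and spectral norms are written $\|\cdot\|$, projection onto a set $\mathbf X$ is $\Pi_{\mathbf X}$, and $g^+=\max\{g,0\}$. The standard basis vectors are $e_i$. The matrix $GS(V)$ is obtained from $V$ by Gram–Schmidt orthonormalization of its columns. The letter $C$ denotes positive constants that may change between uses. They may depend on the problem and the parameters, but not on time.

## II. Problem Formulation and Motivation

We consider the SDP

$$\min_{x\in\mathbf X_0}\ c^Tx\quad s.t.\quad M(x)=M_0+x_1M_1+\dots+x_nM_n\preceq0, \tag{2}$$

with symmetric $k\times k$ matrices $M_i$. Any linear constraints are included in $\mathbf X_0$. We make the two assumptions of [1].

**Compactness:** $\mathbf X_0$ is compact and convex.

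**Strict Feasibility:** $M(\hat x)\preceq-\sigma_0I$ for some $\hat x\in\mathbf X_0$ and $\sigma_0>0$.

Let $\mathbf X$ be the feasible set and $f^*$ the optimal value. We measure accuracy by

$$err(x)=|c^Tx-f^*|+dist(x,\mathbf X).$$

The analyses in [1], [3], [6] require the mean squared violation of a random cut to be at least a fixed multiple of $dist^2(x,\mathbf X)$ for all $x\in\mathbf X_0$. Contrary to Proposition 2 of [1], this can fail for every distribution of cuts. Indeed, the unit disk is defined by a $2\times2$ LMI whose cuts are $e^Tx\le1$ with $\|e\|=1$. At $x=(1+d)\bar e$, with $\|\bar e\|=1$, the violation is at most $d$, and it is positive only if $\|e-\bar e\|=O(\sqrt d)$. If $\bar e$ is not an atom of the distribution, the mean squared violation is $o(d^2)$. We therefore analyze the motion of the vectors directly.

## III. The Random Algorithm

### A. Algorithm Overview

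The algorithm stores $V=[v_1\ \cdots\ v_k]$ and numbers $\lambda_1,\dots,\lambda_k$. The vectors start independent and uniform on the sphere and are then orthonormalized. Initially $\lambda_i=v_i^TM(x_0)v_i$. The method commutes with translations, so an example may specify $x_0$ freely. Fix $\tau>0$ and $0<\epsilon<1$.

**Algorithm 1.** For $t=1,2,\dots$:

1. Set $z_t=\Pi_{\mathbf X_0}[x_{t-1}-\alpha_tc]$.
2. Select an index $i$ with probability proportional to $e^{\lambda_i/\tau}$.
3. Set $v_i\leftarrow v_i+\beta_tM(z_t)v_i$ and $V\leftarrow GS(V)$.
4. With probability $q_t$, independently, draw $w$ uniformly from the unit sphere and set $v_i\leftarrow v_i+\epsilon w$ and $V\leftarrow GS(V)$.
5. Set $\lambda_i=v_i^TM(z_t)v_i$. Let $x_t$ be the projection of $z_t$ onto $\{x\mid v_i^TM(x)v_i\le0\}$.

Each use of $GS$ is a rank-one QR update and costs $O(k^2)$ operations, as does the vector update of [1].

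**Lazy Update:** In [1], line 3 is preceded by $v_i\leftarrow v_i-\sum_{j<i}v_jv_j^Tv_i$, and $GS$ is replaced throughout by normalization. We call this the lazy update. Under either rule, a vector that is annihilated is replaced by a unit vector orthogonal to its predecessors.

### B. Parameters

We take

$$\alpha_t=\alpha_1t^{-A},\qquad\beta_t=\beta_1t^{-B},\qquad q_t=q_1t^{-Q},$$

where $\alpha_1,\beta_1>0$, $0<q_1\le1$, $0<B<A\le1$ and $0\le Q\le\infty$. The value $Q=\infty$ means no randomization. The step-size conditions (7)–(8) of [1] hold exactly when $B>1/2$.

**Worst-case Exponent:** Let $\kappa$ be the supremum of all $\gamma$ such that $err(x_t)=O(t^{-\gamma})$ almost surely on every problem satisfying the two assumptions. The errors are bounded, so $\kappa\ge0$.

**Sweeps:** The $\lambda_i$ are bounded, so each index has conditional probability at least some $\pi_0>0$. Put $\ell=\lceil C\log T\rceil$ with $C$ large. By the Borel–Cantelli lemma, almost surely for all large $T$, any $\ell$ consecutive steps in $[T/2,2T]$ select every index. We work on this event and call $\ell$ consecutive steps a sweep.

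## IV. Convergence

This section proves $\kappa\ge\kappa_0$ for Algorithm 1. We start with inequalities that hold for any choice of cuts.

Let $m_t=\|x_t-z_t\|$, and let $K>0$ bound the gradient norms of all the functions $v^TM(x)v$ with $\|v\|=1$. Suppose $y\in\mathbf X_0$ and $M(y)\preceq-\sigma I$ with $\sigma\ge0$. Projection onto a cut gives

$$\|x_t-y\|^2\le\|z_t-y\|^2-m_t^2-2\sigma m_t/K.$$

Expanding the next gradient step and using $2\alpha_{t+1}\|c\|m_t\le\alpha_{t+1}^2\|c\|^2+m_t^2$, we get

$$\|z_{t+1}-y\|^2\le\|z_t-y\|^2-2\alpha_{t+1}c^T(z_t-y)+2\alpha_{t+1}^2\|c\|^2-\frac{2\sigma m_t}K. \tag{3}$$

Projections are nonexpansive, so

$$\|z_{t+1}-y\|\le\|z_t-y\|+\alpha_{t+1}\|c\|,\qquad\|z_{t+1}-z_t\|\le m_t+\alpha_{t+1}\|c\|. \tag{4}$$

Moving a point $z\in\mathbf X_0$ toward $\hat x$ shows that

$$dist(z,\mathbf X)\le C\lambda_{\max}(M(z))^+. \tag{5}$$

Finally, $m_t\le dist(z_t,\mathbf X)$ and $\|z_{t+1}-x_t\|\le dist(x_t,\mathbf X)+\alpha_{t+1}\|c\|$. Hence

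$$err(x_t)\le C\,err(z_t),\qquad err(z_{t+1})\le C\big(err(x_t)+\alpha_{t+1}\big). \tag{6}$$

For exponents below $A$ we may therefore study $z_t$ in place of $x_t$.

The first lemma bounds the distance traveled by the iterates.

*Lemma 1:* For $s<s'$, put $d=dist(z_s,\mathbf X)+\sum_{t=s}^{s'-1}\alpha_{t+1}$. Then $\sum_{t=s}^{s'-1}(m_t+\alpha_{t+1})\le Cd$.

*Proof:* Let $\theta=\min\{d,1\}$ and $y=(1-\theta)\Pi_{\mathbf X}[z_s]+\theta\hat x$. Then $M(y)\preceq-\theta\sigma_0I$. By (4) and compactness, $\|z_t-y\|\le C\theta$ for $s\le t\le s'$. Also $\alpha_{t+1}\le C\theta$ for $s\le t<s'$. Summing (3) gives $\theta\sum m_t\le C\theta d$. ∎

The second lemma says that the iterates can move slowly for a long time only if they are nearly feasible. It uses Brockett's potential [11].

*Lemma 2:* There is a constant $C_1$ such that the following holds for large $T$ and $0<\eta\le1$. Let $\mathcal B\subset[T/2,T]$ consist of at least $C_1\ell T^B/\eta$ consecutive steps without randomization. If $\sum_{t\in\mathcal B}(m_t+\alpha_{t+1})\le\eta$, then $dist(z_t,\mathbf X)\le C\sqrt\ell\,\eta$ on $\mathcal B$.

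*Proof:* By (4), all $M(z_t)$ and $M(x_t)$ with $t\in\mathcal B$ lie within $C\eta$ of $\bar M$, the first of these matrices. For the current $V$, define

$$N=V^T\bar MV,\qquad r_i^2=\sum_{j>i}N_{ji}^2,\qquad r^2=\sum_ir_i^2,\qquad\Phi=\sum_j(k-j)N_{jj}.$$

Consider a step with index $i$. Put $N'=V^TM(z_t)V$, $u=\sum_{j>i}N'_{ji}e_j$, and $\tilde\beta=\beta_t/(1+\beta_tN'_{ii})$. Gram–Schmidt is unaffected by scaling a column positively or adding earlier columns to it. The new frame is therefore

$$V\,GS(I+\tilde\beta ue_i^T)=V\big(I+\tilde\beta(ue_i^T-e_iu^T)+O(\tilde\beta^2\|u\|^2)\big).$$

Thus $V$ moves by $O(T^{-B}(r+\eta))$, and $\Phi$ changes by

$$2\tilde\beta\sum_{j>i}(j-i)N'_{ji}N_{ji}+O(\tilde\beta^2\|u\|^2)\ \ge\ \tilde\beta(r_i^2-C\eta^2). \tag{7}$$

Here we used $2N'_{ji}N_{ji}=N_{ji}^2+(N'_{ji})^2-O(\eta^2)$. The terms $(N'_{ji})^2$ absorb the remainder when $T$ is large.

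Divide $\mathcal B$ into sweeps, and let $r$ now denote its value at the start of a sweep. Since $\ell T^{-B}\to0$, the frame moves by $o(1)(r+\eta)$ during the sweep. Every index is selected, so by (7) the sweep raises $\Phi$ by at least $T^{-B}(r^2/C-C\ell\eta^2)$. Take $\omega=C_2\sqrt\ell\,\eta$ with $C_2\ge1$ large. The gain is then at least $T^{-B}r^2/C$ whenever $r\ge\omega$.

Suppose every sweep starts with $r\ge\omega$. By Weyl's inequality, the diagonal of $N$ is within $Cr$ of a permutation of the eigenvalues of $\bar M$. So $\Phi$ is within $Cr$ of a fixed set $Z$ of at most $k!$ numbers. With $D=\max\{\omega,dist(\Phi,Z)\}$, each sweep gains at least $T^{-B}D^2/C$.

Sweeps with $2^j\omega\le D<2^{j+1}\omega$ start with $\Phi$ in one of $k!$ intervals of length $2^{j+2}\omega$. Since $\Phi$ increases from sweep to sweep, there are at most $C(1+T^B/(2^j\omega))$ of them. Only $O(1+\log(1/\eta))$ values of $j\ge0$ occur. The total number of sweeps is thus at most $CT^B/\eta$, which is a contradiction for large $C_1$.

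Hence some sweep starts with $r<\omega$. During this sweep, $V$ moves by $O(\omega)$, and each $v_i$ satisfies $v_i^TM(x_t)v_i\le0$ at some step. So $N_{ii}\le C\omega$ for every $i$ at the start of the sweep. It follows that $\lambda_{\max}(\bar M)\le C\omega$, and (5) finishes the proof. ∎

*Proposition 1:* If $0<\gamma<\min\{(A-B)/2,\,Q-B\}$, then $dist(z_t,\mathbf X)=O(t^{-\gamma})$ almost surely.

*Proof:* Choose $\zeta>0$ with $4\zeta\le A-B-2\gamma$ and $B+\gamma+2\zeta<Q$. Put $\delta=T^{-\gamma}$. Within $[T/2,T]$, call $\lceil T^{B+\gamma+2\zeta}\rceil$ consecutive steps a block, and call $L=\lceil T^{3\zeta/2}\rceil$ consecutive blocks a window. The sum of the $\alpha_t$ over a window is $o(\delta)$.

The blocks of a window contain randomizations independently, each with probability $o(1)$. For large $T$, the probability that at least half of them do is at most $2^{-L}$. Almost surely, then, for all large $T$, at least half of the blocks of every window are free of randomization.

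Suppose a window starts with $dist(z_s,\mathbf X)\le d$, where $\delta\le d\le C$. Set $\eta=dT^{-\zeta}$. By Lemma 1, at most $CT^\zeta=o(L)$ of its blocks have $\sum(m_t+\alpha_{t+1})>\eta$. Blocks are long enough for Lemma 2 because $1/\eta\le T^{\gamma+\zeta}$. So on some block the distance to $\mathbf X$ is at most $C\sqrt\ell\,dT^{-\zeta}\le d/4$. By (4), it is at most $d/2$ just after the window.

Now apply this to $C\log T$ consecutive windows ending at step $T-1$. Their total length is $o(T)$, and we obtain $dist(z_T,\mathbf X)\le\delta$. ∎

*Theorem 1:* For Algorithm 1 and every $0<\gamma<\kappa_0$, we have $err(x_t)=O(t^{-\gamma})$ almost surely.

*Proof:* We adapt the suffix argument of Shamir and Zhang [12]. Take $\gamma<\gamma_1<\kappa_0$ and $\delta=T^{-\gamma_1}$. For $T/2\le s\le T$, define

$$W_s=\sum_{t=s}^T\alpha_{t+1},\qquad S_s=W_s^{-1}\sum_{t=s}^T\alpha_{t+1}c^Tz_t.$$

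Sum (3) with $y=\Pi_{\mathbf X}[z_s]$ and use Proposition 1. This gives $S_s-c^Tz_s\le C(\delta+\delta^2/W_s)$. If $W_s<\delta$, Lemma 1 and (4) instead give $\|z_t-z_s\|\le C\delta$ for $s\le t\le T$. In both cases $S_s-c^Tz_s\le C\delta$. Therefore

$$S_{s+1}-S_s=\frac{\alpha_{s+1}}{W_{s+1}}(S_s-c^Tz_s)\le\frac{C\delta}{T-s}.$$

Summing (3) with an optimal $y$ gives $S_{\lceil T/2\rceil}-f^*\le C(T^{A-1}+T^{-A})\le C\delta$. Since $S_T=c^Tz_T$, we get $c^Tz_T-f^*\le C\delta\log T$. On the other side, $c^Tz_T-f^*\ge-\|c\|\,dist(z_T,\mathbf X)$. Now use (6). ∎

For comparison, suppose each cut uses an exact top eigenvector. Then (5) gives $m_t\ge dist(z_t,\mathbf X)/C$, so each cut contracts the distance to $\mathbf X$ by a fixed factor. Thus $dist(z_t,\mathbf X)=O(\alpha_t)$, and the same proof gives every exponent below $\min\{A,1-A\}$.

## V. Limiting Examples

Four examples show that no term of (1) can be improved. The first three apply to both Algorithm 1 and the lazy update.

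### Example 1: A flat objective

This example is standard. Let $p>2$ and $M\equiv-I$. Minimize $h$ over $\mathbf X_0=\{(u,h)\mid|u|^p\le h\le1\}$, starting from $(1/2,2^{-p})$.

The iterates stay on the curve $h=u^p$, with $u>0$ decreasing. The projection satisfies $u_t-u_{t+1}=\mu pu_{t+1}^{p-1}$, where $\mu=\alpha_{t+1}+h_{t+1}-h_t\le\alpha_{t+1}$. Hence $u_{t+1}^{2-p}-u_t^{2-p}\le p(p-2)\alpha_{t+1}$, and

$$err(x_t)\ge C^{-1}\Big(1+\sum_{s\le t}\alpha_s\Big)^{-p/(p-2)}.$$

Letting $p\to\infty$ gives $\kappa\le1-A$.

### Example 2: A double eigenvalue

Let $x=(y_1,y_2,h)$, let $\mathbf X_0$ be the ball of radius 2 about the origin, and start from $(1,0,0)$. Consider

$$\min\ h\quad s.t.\quad\sigma\begin{bmatrix}y_1-h&y_2\\y_2&-y_1-h\end{bmatrix}\preceq0. \tag{8}$$

The scale $\sigma>0$ is chosen so that $\sigma\beta_1$ is below a small absolute constant. The constraint says $\|y\|\le h$, so the solution is the origin and $\|y\|\le\sqrt2\,err(x)$.

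*Proposition 2:* Suppose $Q>1$ and $A+B>1$. On problem (8), under either update, almost surely

$$\limsup_{t\to\infty}\frac{err(x_t)}{\sqrt{\alpha_t/\beta_t}}>0.$$

*Proof:* Write $v_1=(\cos\theta,\sin\theta)$, $e=(\cos2\theta,\sin2\theta)$ and $e^\perp=(-\sin2\theta,\cos2\theta)$. Put $a=y^Te$ and $\rho=y^Te^\perp$. In the basis $(v_1,v_1^\perp)$,

$$M=\sigma\begin{bmatrix}g_1&\rho\\\rho&g_2\end{bmatrix},\qquad g_1=a-h,\quad g_2=-a-h.$$

Let $b=\sigma\beta_t$. Consider a step with index $i$ and no randomization. We claim that passing from $z_t$ to $x_t-\alpha_{t+1}c$ has the following effect, with absolute implied constants:

$$\begin{aligned}g_i&\to\min\{g_i,0\}+\alpha_{t+1}+O(b\rho^2),\\g_j&\to g_j+\alpha_{t+1}+O(b\rho^2)\qquad(j\ne i),\\\rho&\to\rho\,\big[1+O(b|g_1|+b|g_2|+b^2\rho^2)\big].\end{aligned} \tag{9}$$

The gradient step adds $\alpha_{t+1}$ to $g_1$ and $g_2$ and fixes $\rho$. It remains to examine the vector update and the cut.

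Suppose $i=1$. Line 3 turns $v_1$ by $\Delta=\arctan(b\rho/(1+bg_1))=O(b\rho)$. This replaces $(a,\rho)$ by

$$(a\cos2\Delta+\rho\sin2\Delta,\ \ \rho\cos2\Delta-a\sin2\Delta).$$

In the new frame, the cut moves $(y,h)$ by $-\frac12g_1^+(e,-1)$. This replaces $g_1$ by $\min\{g_1,0\}$ and fixes $g_2$ and $\rho$. So (9) holds.

Suppose $i=2$. Then $v_1$ is unchanged, and the cut uses $\pm v_1^\perp$ turned by an angle $\Delta'$. Here $\Delta'=0$ in Algorithm 1, and $\Delta'=O(b\rho)$ for the lazy update. The cut is $y^T\tilde e\le h$, where $\tilde e=-e\cos2\Delta'-e^\perp\sin2\Delta'$. It moves $(y,h)$ by $-\frac12\tilde g^+(\tilde e,-1)$, where $\tilde g=y^T\tilde e-h=g_2+O(b\rho^2)$. Taking components along $e$ and $e^\perp$ gives (9).

Next we check that $\rho$ almost surely never vanishes. It is nonzero initially. The factor in (9) is at least $1/2$ by the choice of $\sigma$, and projection onto $\mathbf X_0$ multiplies $\rho$ by a positive number. Randomizing $v_1$ gives it a direction with no atoms, while $y\ne0$. Randomizing $v_2$ matters only for the lazy update, where it replaces $\rho$ by $\rho-\frac12(y^T\tilde e-h)^+\tilde e^Te^\perp$. Without the positive part, this is a trigonometric polynomial in the direction $\tilde e$ that equals $\rho\neq0$ at $\tilde e=e$. So only finitely many directions make it vanish.

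Since $Q>1$, almost surely only finitely many steps are randomized. Suppose $err(z_t)\le c_0\sqrt{\alpha_t/\beta_t}$ for all large $t$. Then $z_t\to0$, so projection onto $\mathbf X_0$ is eventually inactive. Moreover, $b\rho^2\le2\sigma c_0^2\alpha_t$. For a small constant $c_0$, the remainders in the first two lines of (9) are at most $\alpha_{t+1}/2$ in absolute value.

Each step now replaces $g_j$ by at least $\min\{g_j,0\}+\alpha_{t+1}/2$. Since $\sum\alpha_t=\infty$, both $g_j$ become positive and remain so. Selecting $j$ resets $g_j$ to at most $\frac32\alpha_{t+1}$, and any other step adds at most that amount. The sweep property gives $0<g_j\le C\alpha_t\log t$.

The factors multiplying $\rho$ are therefore $1+O(\alpha_t\beta_t\log t)$. These deviations are summable because $A+B>1$. Hence $\rho$ converges to a nonzero limit, contradicting $z_t\to0$. The conclusion follows from (6). ∎

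With exact top eigenvectors we have $\rho=0$, and each step resets the larger $g_j$, so the error on (8) is $O(\alpha_t)$. For the steps used in [1], namely $A=1$ and $B=0.51$, exact eigenvectors thus give $O(1/t)$. Tracking without randomization leaves an error of order at least $t^{-0.245}$ infinitely often.

### Example 3: Occasional randomization

Randomization can destroy the near conservation of $\rho$, but it causes errors of its own. For $1<p<2$ and $k\ge2$, take scalar variables $(y,u,h)$ and consider

$$\min\ h-y\quad s.t.\quad\mathrm{diag}(y,-u,\dots,-u)\preceq0, \tag{10}$$

with $\mathbf X_0=\{|y|\le1,\ |u|^p\le h\le1\}$. This problem is strictly feasible, and its solution is the origin.

If $z\in\mathbf X_0$ and $err(z)\le\delta<1/2$, then $y\le\delta$ and $|h-y|\le\delta$. With $r=\delta^{1/p}$, it follows that

$$|y|\le\delta,\qquad0\le h\le2\delta,\qquad|u|\le2r,\qquad\|M(z)\|\le2r. \tag{11}$$

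Put $\psi(v)=1-(e_1^Tv)^2$. The next lemma shows that the error can stay small only if cuts with small $\psi$ occur regularly.

*Lemma 3:* Let $\delta<1/2$, $r=\delta^{1/p}$ and $8r^{p-1}\le\nu\le1$. Suppose that, for $s\le t\le s'$, we have $err(z_t)\le\delta$ and the cut at step $t$ has $\psi\ge\nu$. Then $\sum_{t=s+1}^{s'}\alpha_t\le14r/\nu$.

*Proof:* We follow $u+\nu y$, which lies in $[-3r,3r]$ at each $z_t$. A cut moves the point along $(\psi-1,\psi,0)$, so it cannot decrease this quantity. A gradient step increases it by $\nu\alpha_t$ and lowers $h$ by $\alpha_t$.

By (11), only the constraint $|u|^p\le h$ can be active in the projection onto $\mathbf X_0$. This projection raises $h$ by some $\mu_t\ge0$ and changes $u$ by at most $\mu_tp(2r)^{p-1}\le\nu\mu_t/2$. Cuts do not change $h$, so $\sum\mu_t\le\sum\alpha_t+2\delta$. Therefore $6r\ge\frac\nu2\sum\alpha_t-\nu\delta$, and $\nu\delta\le r$ gives the claim. ∎

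*Proposition 3:* Suppose $(A+B)/2\le Q\le1$ and $\gamma>(A-B)/2$. For $k=2$ and some $p$, under either update, almost surely $err(z_t)>t^{-\gamma}$ infinitely often on (10).

*Proof:* We may assume $\gamma<A$. Choose $p$ so that $\gamma'=\gamma/p>(A-B)/2$. Then choose $D$ with $A-\gamma'<D<(A+B)/2$, and put $L_t=\lceil t^D\rceil$.

Call step $t$ *isolated* if it randomizes $v_1$, leaves $v_1$ at an angle of at least $\theta_0$ from both coordinate axes, and is followed by $L_t$ steps without randomization. The turning angle of a randomization has a fixed law with no atoms. So for small $\theta_0$ the angle condition has probability at least $1/2$, whatever the previous $v_1$. Also $q_tL_t\to0$.

Let $t_{j+1}$ be the first randomized step after $t_j+L_{t_j}$, starting from $t_0=1$. These times are finite because $\sum q_t=\infty$. For large $j$, step $t_j$ is isolated with conditional probability at least $\pi_0/4$, and this is decided before $t_{j+1}$. By the conditional Borel–Cantelli lemma, infinitely many steps are isolated.

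Suppose $err(z_t)\le t^{-\gamma}$ for all large $t$. By (11), during the $L_t$ steps after an isolated step $t$, the vector $v_1$ turns by $O(t^{D-B-\gamma'})=o(1)$. Every cut in those steps uses a vector within $o(1)$ of $\pm v_1$ or $\pm v_1^\perp$, and so has $\psi\ge\sin^2(\theta_0/2)$. Lemma 3 gives $t^{D-A}\le Ct^{-\gamma'}$, contradicting the choice of $D$. ∎

### Example 4: Frequent randomization

We use (10) again, now with large $k$.

*Proposition 4:* Suppose $Q<1$ and $\gamma>(Q-B)^+$. For some $p$ and $k$, Algorithm 1 almost surely has $err(z_t)>t^{-\gamma}$ infinitely often on (10). If $q_t\equiv1$, the same holds for the lazy update.

*Proof:* We may assume $\gamma<1$. Put $\gamma'=\gamma/p$ and $\xi=\gamma'(p-1)$. Choose $p$ close to 1, then $\zeta>0$ small, then $k$ large, so that

$$Q+\zeta<1,\qquad Q+\zeta-B-\gamma'<-\xi/2,\qquad(k-2)\xi\ge4.$$

Let $\nu_t=16t^{-\xi}$. Let $G_t$ be the event that $err(z_s)\le s^{-\gamma}$ on $[t/2,t]$ and every index is selected in $[t/2,3t/4)$. We will show that

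$$P(G_t\text{ holds and the cut at step }t\text{ has }\psi<\nu_t)=O(t^{-2}). \tag{12}$$

This suffices. Indeed, if $err(z_t)\le t^{-\gamma}$ for all large $t$, then almost surely all late cuts have $\psi\ge\nu_t$. Apply Lemma 3 on $[T,2T]$ with $\delta=T^{-\gamma}$ and $\nu=8T^{-\xi}$. It gives $\sum_{t=T+1}^{2T}\alpha_t\le2T^{\xi-\gamma'}\to0$, which is impossible for $A\le1$.

We use the fact that the last $k-2$ coordinates of a uniform unit vector in $\mathbf R^k$ are uniform in the unit ball. For the lazy update with $q_t\equiv1$, a cut with $\psi<\nu_t$ forces these coordinates of $w$ into a ball of radius $2\sqrt{\nu_t}/\epsilon$ that is fixed before $w$ is drawn. This has probability at most $(2\sqrt{\nu_t}/\epsilon)^{k-2}$, which proves (12) in that case.

Now consider Algorithm 1. Randomizing column $i$ replaces $V$ by $VR$, where

$$R=GS(I+\epsilon w'e_i^T)\in SO(k).$$

Here $w'=V^Tw$ is uniform and independent of the past and of $i$. Let $\mathcal L$ be the law of $R$ when $i$ is uniform.

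Randomizing column $i<k$ fixes the earlier columns and gives column $i$ a density on the unit sphere of their orthogonal complement. Taking $i=1,\dots,k-1$ in order shows that $\mathcal L^{*(k-1)}$ has a nonzero absolutely continuous part. On a compact connected group, the convolution powers of such a measure converge exponentially to Haar measure in total variation [13]. Choose $J=\lceil C\log t\rceil$ so that $\mathcal L^{*J}$ is within $t^{-2}$ of Haar measure.

The expected number of randomizations in $[t-t^{Q+\zeta},t]$ is of order $t^\zeta$. By Chernoff's bound, there are at least $J$ of them with probability $1-O(t^{-2})$. Condition on the times of all randomizations. Let $R_1,\dots,R_J$ be the matrices of the last $J$ randomizations up to step $t$, and let $V'$ be the frame before the step containing the first of them.

On $G_t$, (11) shows that each intervening use of line 3 multiplies the frame on the right by an orthogonal matrix within $O(t^{-B-\gamma'})$ of $I$. The frame $V_t$ after step $t$ therefore satisfies

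$$\|V_t-V'R_1\cdots R_J\|=O(t^{Q+\zeta-B-\gamma'})\le\sqrt{\nu_t}.$$

So the event in (12) requires a column of $V'R_1\cdots R_J$ to have $\psi<4\nu_t$.

On $G_t$, all stored values satisfy $|\lambda_i|\le Ct^{-\gamma'}$ before each of these $J$ steps. Whenever this bound holds, the conditional law of the next $R_j$ is at most $e^{2Ct^{-\gamma'}}\mathcal L$. By successive conditioning, the probability in question is at most $e^{2CJt^{-\gamma'}}\le2$ times its value for independent matrices with law $\mathcal L$. Each column of a Haar matrix is uniform on the sphere, so that value is at most $t^{-2}+k(4\nu_t)^{(k-2)/2}=O(t^{-2})$. This proves (12). ∎

Together, the examples determine the exponent.

*Theorem 2:* Let $0<B<A\le1$, and assume $A+B>1$ or $Q\le1$. For Algorithm 1,

$$\kappa=\min\Big\{1-A,\ \frac{A-B}2,\ (Q-B)^+\Big\}.$$

For the lazy update, $\kappa$ is at most this value if $Q\ge(A+B)/2$ or $q_t\equiv1$.

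*Proof:* Theorem 1 gives $\kappa\ge\kappa_0$ for Algorithm 1, and Example 1 gives $\kappa\le1-A$. If $Q\ge(A+B)/2$, the smaller of the other two terms is $(A-B)/2$. Then Proposition 2 applies for $Q>1$, and Proposition 3 applies for $Q\le1$. If $Q<(A+B)/2$, the smaller term is $(Q-B)^+$ and Proposition 4 applies. In each case, (6) transfers the bound from $z_t$ to $x_t$. ∎

*Corollary 1:* Under the step-size conditions of [1], every power-law tuning of Algorithm 1 has $\kappa<1/6$, and $1/6$ is the supremum. A constant positive randomization probability gives $\kappa=0$.

*Proof:* These conditions give $B>1/2$, so Theorem 2 applies. We have

$$\kappa\le\tfrac13(1-A)+\tfrac23\cdot\tfrac{A-B}2=\tfrac{1-B}3,$$

with equality when $A=(2+B)/3$ and $Q\ge(A+B)/2$. If $Q=0$, then $(Q-B)^+=0$. ∎

## VI. Conclusions and Future Work

We found the exact worst-case exponent of random projection with an orthonormal frame of tracked eigenvectors and power-law schedules. Under the conditions of [1], tracking lowers the supremum of the exponent from $1/2$ to $1/6$, and randomization cannot recover the loss. Theorem 1 also shows that square-summability of $\beta_t$ is not needed for the error to vanish. Taking $B$ small yields every exponent below $1/3$.

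Three questions remain.

1. Does the full formula hold for the lazy update?
2. Is it sharp when $A+B\le1$ and $Q>1$?
3. Can averaging the iterates improve the exponent?
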